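# Minimax wavelet estimation of a copula density under arbitrary independent right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean integrated squared error, on the whole unit cube, for estimating a bounded $d$-variate copula density, $d\ge2$. The margins are continuous and unknown. Some coordinates are right-censored by an independent vector with an arbitrary unknown law. If several coordinates are censored, we assume that their upper orthant probabilities are at least a constant multiple of those under independence.

For Besov balls $B^s_{pq}$ with $s>d/p$, we determine the minimax risk up to constants that depend neither on the sample size nor on the censoring law. If at least one coordinate is uncensored, one wavelet estimator attains this risk for all such $s,p,q$ with $s$ below the order of the basis. If all coordinates are censored, adaptation costs at most a logarithm and is not always free. For $q=p$ and every $s>\max(0,d/p-d/2)$, we give a necessary and sufficient integral condition on the censoring for the complete-data rate $n^{-2s/(2s+d)}$.

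**Keywords:** Adaptive estimation; Besov space; Censoring; Copula density; Minimax risk; Nelson–Aalen estimator

## 1 Introduction

A copula describes the dependence in a random vector separately from its margins. By Sklar's theorem [19], a vector $T$ with continuous margins $F_1,\dots,F_d$ has a unique copula, which is the law of $(F_1(T_1),\dots,F_d(T_d))$. We wish to estimate its density $c$.

Lifetimes and insurance losses are often right-censored. Gribkova and Lopez [14] constructed weighted copula estimators for such data and obtained uniform rates for the associated density estimators. A local polynomial estimator is studied in [18]. Efromovich [10] developed a sharp minimax theory for the joint density of two censored lifetimes. For a copula density there is a further difficulty: the scale on which it is defined must itself be estimated from the censored sample, including in the upper tail.

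For complete data, Genest, Masiello and Tribouley [12] analysed linear wavelet estimators based on ranks. Autin, Le Pennec and Tribouley [3] proved that thresholding adapts on $B^s_{2\infty}$ up to a logarithm. The work closest to ours is that of Ghanbari, Yarmohammadi, Hosseinioun and Shirazi [13], who take $d=2$ with one censored coordinate. Their main result, Theorem 2, bounds the risk of a linear estimator on $B^s_{pq}$ by $n^{-s^*/(1+s^*)}$, where $s^*=\min(s,s+1-2/p)$. The estimator depends on $s^*$, and the proof bounds the inverse censoring weights by a constant. This excludes, for example, an exponential lifetime with exponential censoring.

We improve that theorem in three ways, for bounded densities satisfying condition (1) below. That condition is void in the model of [13].

* For $s>d/p$ we find the order of the minimax risk under every independent censoring law, with any set of coordinates censored. Not knowing the margins and the censoring law costs only a constant.
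* In the same range, if some coordinate is uncensored, one estimator attains this order without knowing $s,p,q$, and with no logarithmic loss.
* Throughout the smoothness range of [13] we obtain the optimal rate $n^{-2s/(2s+d)}$ under an integrability condition on the weights. For $p<2$ this gains a power of $n$. For $q=p$ our condition is necessary and sufficient.

Several tools are borrowed. The basis modifies Alpert's [1] near the upper boundary. The weights use the product of conditional survival estimators of Campbell and Földes [6]. The penalty is of Birgé–Massart type [4], and the level-dependent thresholds follow the idea of [7, 9]. Changes of rate caused by a local lack of data are known in regression and inverse problems [2, 17], and the rates in Sect. 4.1 are analogues of these. The argument against adaptation is that of Lepski [15] and Brown and Low [5].

Section 2 introduces the model and the estimators. Section 3 states the main results, and Sect. 4 applies them to two censoring schemes. Section 5 concludes, and the Appendix contains the proofs.

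## 2 Preliminary notations

### 2.1 Copula function

Let $d\ge2$, let $T$ have continuous margins $F_l$, and let $U=(F_l(T_l))_{l\le d}$ have density $c$. A known nonempty set $A\subset\{1,\dots,d\}$ lists the coordinates that may be censored. The censoring vector $C$ is independent of $T$, and $C_l=+\infty$ for $l\notin A$. Its law is otherwise arbitrary. We observe independent copies of
$$Y_l=\min(T_l,C_l),\qquad \delta_l=1\{T_l\le C_l\},\qquad l\le d .$$
Put $D_l=F_l(C_l)$ and
$$g(u)=P(D_l>u_l,\ l\in A),\qquad S(u)=P(U_l>u_l,\ l\in A).$$
We fix $B\ge2$ and $0<a\le1/2$, and assume throughout that
$$c\le B,\qquad S(u)\ge a\prod_{l\in A}(1-u_l).\tag{1}$$
The second condition is automatic when $|A|=1$. It also holds if $c\ge a$, or under positive upper orthant dependence.

For $m\in\mathbb N_0^A$ let $|m|=\sum_l m_l$, and let $m+k$ denote the result of adding $k$ to every coordinate. Define
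$$z_m=(1-2^{-m_l})_{l\in A},\qquad \sigma_m^2=\frac1{n\,g(z_m)}\in(0,\infty],\qquad N_{jm}=2^{jd-|m|}.$$

To avoid integer parts, we take the sample size to be $3n$ and split the sample into parts $\mathcal I_0,\mathcal I_1,\mathcal I_2$ of size $n$. From $\mathcal I_1$ compute the Nelson–Aalen estimators
$$\hat\Lambda_l(t)=\sum_{i:\,Y_{il}\le t}\frac{\delta_{il}}{\#\{i':Y_{i'l}\ge Y_{il}\}},\qquad \hat F_l=1-e^{-\hat\Lambda_l},$$
and write $\hat F(t)=(\hat F_l(t_l))_{l\le d}$. Let $\hat\Lambda_l(\cdot\mid t)$ be the same estimator computed from those $i\in\mathcal I_1$ with $Y_{ik}>t_k$ for all $k\in A$, $k<l$. Set
$$\hat S(t)=\exp\Big(-\sum_{l\in A}\hat\Lambda_l(t_l\mid t)\Big),\qquad R_A(t)=\#\{i\in\mathcal I_1:Y_{il}>t_l,\ l\in A\}.$$
Our weights are
$$\hat w_m(t)=\frac{n\min\{\hat S(t),\,B2^{d-|m|}\}}{\max\{R_A(t),1\}}.$$
Finally, let $\hat F_l^0$ be computed like $\hat F_l$ but from $\mathcal I_0$. We estimate the noise level by
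$$\hat\nu_m=1+\#\{i\in\mathcal I_0:\hat F^0_l(Y_{il})>1-2^{-m_l-4},\ l\in A\},\qquad \hat\sigma_m^2=2^{-|m|}/\hat\nu_m .$$

### 2.2 Wavelets

Fix an integer $r\ge1$. "Polynomial" always means of degree less than $r$. Since $g$ may vanish on the upper faces $\{u_l=1\}$, we use an expansion whose coefficients at scale $h$ do not involve points within $h/4$ of these faces.

Call a half-open dyadic cube $Q\subset[0,1)^d$ a *border cube* if its closure meets an upper face. For a border cube let $Q^\circ$ be its child nearest the origin, and otherwise let $Q^\circ=Q$. Let $P_Q$ be the best polynomial approximation of $c$ in $L_2(Q^\circ)$. Put
$$c_j=\sum_{Q\text{ of side }2^{-j}}P_Q1_Q,\qquad \Delta_0=c_1,\qquad \Delta_j=c_{j+1}-c_j\quad(j\ge1).$$

For a border cube let $V_Q$ consist of the functions on $Q$ that are polynomial on each child. For any other cube let $V_Q$ consist of those such functions that are orthogonal to the polynomials on $Q$. Then $\Delta_j1_Q\in V_Q$ when $Q$ has side $2^{-j}$. Choose an orthonormal basis $(\psi_\lambda)$ of each $V_Q$, and put $\theta_\lambda=\langle\Delta_j,\psi_\lambda\rangle$. We say that $\lambda$ has level $j$ and cube $Q$.

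For $0<s<r$ and $1\le p,q\le\infty$, let $B^s_{pq}$ be the usual Besov space on $[0,1]^d$, defined by moduli of smoothness. For an array $\theta$ whose entries at level $j$ form the vector $\theta_j$, write
$$s'=s+\frac d2-\frac dp,\qquad \|\theta\|_{s,p,q}=\big\|(2^{js'}\|\theta_j\|_p)_{j\ge0}\big\|_{q}.$$
For a fixed $M>0$, let $\mathcal F^s_{pq}$ be the set of copula densities that satisfy (1) and $\|c-1\|_{B^s_{pq}}\le M$.

The letter $K$ denotes constants that may change from line to line. In Lemmas 1 and 2 and Theorem 1 they depend only on $d,r,B,a$.

**Lemma 1.**

(i) *We have $c=\sum_j\Delta_j$ in $L_2$, and $\|\sum b_\lambda\psi_\lambda\|_2^2\le K\sum b_\lambda^2$ for all $(b_\lambda)$.*

(ii) *If $\lambda$ has level $j$ and cube $Q$, then $\theta_\lambda=\int\varphi_\lambda c$ for a known function $\varphi_\lambda$. This function vanishes outside $Q\cap[0,1-2^{-j-2}]^d$, is polynomial on the dyadic cubes of side $2^{-j-2}$, and is bounded by $K2^{jd/2}$.*

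(iii) *$\|\theta\|_{s,p,q}\le K\|c\|_{B^s_{pq}}$.*

The *type* of a cube $Q$ of side $2^{-j}$ is the vector $m\in\{0,\dots,j\}^A$ in which $m_l$ is the largest integer with $Q\subset\{u_l\ge1-2^{-m_l}\}$. Let $\Gamma_{jm}$ be the set of indices of level $j$ whose cube has type $m$. Then $|\Gamma_{jm}|\asymp N_{jm}$. For $\lambda\in\Gamma_{jm}$, let $\hat\theta_\lambda$ be the projection of
$$\frac1n\sum_{i\in\mathcal I_2}\Big(\prod_l\delta_{il}\Big)\hat w_m(Y_i)\,\varphi_\lambda(\hat F(Y_i))\tag{2}$$
onto $[-B\|\varphi_\lambda\|_1,B\|\varphi_\lambda\|_1]$. This interval contains $\theta_\lambda$, so projecting does not increase the error, and
$$|\theta_\lambda|+|\hat\theta_\lambda|\le K2^{-jd/2}.\tag{3}$$

We now select coefficients. Fix $\kappa,\beta>0$ and write $\ell_N(k)=k\log(eN/k)$. Call $\Gamma=\Gamma_{jm}$ *active* if $\hat\nu_m\ge(j+1)^3N_{jm}$. For an active group, let $\hat J_{jm}$ minimize
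$$\sum_{\lambda\in\Gamma\setminus J}\hat\theta_\lambda^2+\operatorname{pen}(|J|)$$
over $J\subset\Gamma$, where $\operatorname{pen}(0)=0$ and
$$\operatorname{pen}(k)=\kappa\hat\sigma_m^2\big\{\ell_{|\Gamma|}(k)+\log_+(2^{2j\beta}\hat\sigma_m^2)\big\},\qquad k\ge1.$$
For an inactive group put $\hat J_{jm}=\emptyset$. Our estimator is the finite sum
$$\hat c_\beta=\sum_{j,m}\ \sum_{\lambda\in\hat J_{jm}}\hat\theta_\lambda\psi_\lambda .$$

## 3 Main results

Write $\operatorname{MISE}(\hat c,c)=E\|\hat c-c\|_2^2$. For given margins and a given censoring law, let
$$\mathcal R_n=\inf_{\hat c}\ \sup_{c\in\mathcal F^s_{pq}}\operatorname{MISE}(\hat c,c).$$
The infimum includes estimators that use the margins and the censoring law. Our estimators use neither.

We first control the estimated noise level and the coefficients.

**Lemma 2.** *Put $\nu^-=2^{-|m|}/\sigma_{m+3}^2$ and $\nu^+=2^{-|m|}/\sigma_{m+5}^2$. There is $K_1=K_1(d,B,a)\ge1$ such that*
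$$P(\hat\nu_m\ge y)\le Ke^{-y/K}\quad(y\ge K_1\nu^-),\qquad P(\hat\sigma_m^2>K_1\sigma_{m+5}^2)\le Ke^{-\nu^+/K}.$$

**Theorem 1.** *Assume (1). Let $\Gamma\subset\Gamma_{jm}$ have $N\ge1$ elements. Put $\sigma=\sigma_{m+3}$, $\mu=2^{-jd}/\sigma^2$ and*
$$\omega_j=2^{-j/2}+\sup\{|c(u)-c(v)|:\|u-v\|_\infty\le2^{1-j}\}.$$
*If $1\le x\le\mu/(K\log(eN))$, then with probability at least $1-Ke^{-x}$, every nonempty $J\subset\Gamma$ satisfies*
$$\sum_{\lambda\in J}(\hat\theta_\lambda-\theta_\lambda)^2\le K\sigma^2\big\{\ell_N(|J|)+x+|J|\,\omega_j^2(x+\log N)\big\}.\tag{4}$$

The minimax risk is described by the deterministic quantity
$$\Psi_n(g)=\sup_{\|\theta\|_{s,p,q}\le1}\ \sum_{j\ge0}\ \sum_{m\in\{0,\dots,j\}^A}\ \sum_{i=1}^{N_{jm}}\min\Big\{\theta_{jmi}^2,\ \frac{\log(eN_{jm}/i)}{n\,g(z_m)}\Big\}.\tag{5}$$
The following is our main theorem.

**Theorem 2.** *Let $1\le p,q\le\infty$, $d/p<s<r$ and $\beta\ge s'$. Let $\kappa$ exceed a constant depending only on $d,r,B,a$. The following hold for every $n$, all continuous margins and every independent censoring law, with a constant $K$ that depends on none of these.*

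(i) *$\mathcal R_n\ge\Psi_n(g)/K$.*

(ii) *If $|A|<d$, or if $\beta=s'$, then*
$$\sup_{c\in\mathcal F^s_{pq}}\operatorname{MISE}(\hat c_\beta,c)\le K\,\Psi_n(g).$$

(iii) *In the remaining case the same supremum is at most $K\Psi_n(g)\log(en)$.*

Thus $\mathcal R_n\asymp\Psi_n(g)$ for every $A$. If $|A|<d$, the single estimator $\hat c_{r+d/2}$ is minimax up to constants for all these balls and all censoring laws at once.

The next theorem also covers discontinuous densities. It says when censoring leaves the rate unchanged. Put $\vartheta=2s/(2s+d)$.

**Theorem 3.** *Let $1\le p,q\le\infty$, $0<s<r$ and $s'>0$. Fix the margins and the censoring law. Then $\liminf_n n^\vartheta\mathcal R_n>0$, and the following hold.*

(i) *If $q=p$, then*
$$\mathcal R_n=O(n^{-\vartheta})\quad\Longleftrightarrow\quad\int_{[0,1]^d}g^{-s/s'}<\infty .$$

(ii) *For any $q$, we have $\mathcal R_n=O(n^{-\vartheta})$ if $\int g^{-b}<\infty$ for some $b>s/s'$.*

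(iii) *Let $s^*=\min(s,s')$. If $\int g^{-1}<\infty$, a linear estimator has maximal risk $O(n^{-2s^*/(2s^*+d)})$ on $\mathcal F^s_{pq}$.*

*The upper bounds are attained by estimators that use $s$ and $p$, but neither the margins nor the censoring law.*

**Remark 1.** For $d=2$ and $A=\{1\}$, the conditions $s>0$ and $s'>0$ give the smoothness range of [13, Theorem 2]. With bounded weights, Theorem 3(ii) replaces the rate $n^{-s^*/(1+s^*)}$ of that theorem by the optimal rate $n^{-s/(1+s)}$. Part (iii) recovers the former rate from $\int g^{-1}<\infty$ alone, which is the moment condition in [13, Assumption 1].

## 4 Examples

### 4.1 One censored coordinate

**Corollary 1.** *Let $A=\{1\}$, $d/p<s<r$, and $g(u)\asymp(1-u_1)^\gamma$ with $\gamma\ge0$. Put $\gamma_1=s'/s$. Put $\gamma_2=2s'/(2/p-1)$ if $p<2$, and $\gamma_2=\infty$ otherwise. For every $q$,*
$$\mathcal R_n\asymp\begin{cases}n^{-2s/(2s+d)},&\gamma<\gamma_1,\\[2pt] n^{-(2s+1-2/p)/(2s+d+\gamma-2/p)},&\gamma_1<\gamma<\gamma_2,\\[2pt] (\log n/n)^{2s'/(2s'+\gamma)},&\gamma>\gamma_2,\end{cases}$$
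*and $\hat c_{r+d/2}$ attains these rates.*

At $\gamma=\gamma_1$ and $\gamma=\gamma_2$ the order is still given by (5). The Koziol–Green model has $g(u)=(1-u_1)^\gamma$ and censoring probability $\gamma/(1+\gamma)$. For $p=q=2$, Theorem 3 shows that it keeps the complete-data rate exactly when this probability is below one half.

### 4.2 All coordinates censored

Suppose that one coordinate, chosen uniformly at random, undergoes Koziol–Green censoring. Then $|A|=d$ and $g(u)=d^{-1}\sum_l(1-u_l)^\gamma$. This example shows that exact adaptation can fail when $|A|=d$.

**Proposition 1.** *In this example let $\gamma>d$ and $p=q=2$. For $d/2<s<r$ we have $\mathcal R_n\asymp n^{-2s/(2s+\gamma)}$. Let $d/2<s_1<s_2<r$. Any estimator with the minimax rate on $\mathcal F^{s_2}_{22}$ has maximal risk at least $K^{-1}(\log n/n)^{2s_1/(2s_1+\gamma)}$ on $\mathcal F^{s_1}_{22}$ for large $n$.*

## 5 Conclusions

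Under (1) and for $s>d/p$, the order of the minimax risk depends on the censoring only through the values $g(z_m)$. It is the same whether or not the margins and the censoring law are known. For $s\le d/p$ and $q=p$ we have characterized the complete-data rate, but have not determined the risk when that rate fails. Unbounded densities are not covered. We do not know whether the orthant condition in (1) can be removed when $|A|\ge2$.

## Appendix: Proofs

The estimators use the data only through comparisons in which one of the two values is uncensored. Almost surely, applying $F_l$ preserves these comparisons and the indicators $\delta_l$. For the upper bounds we may therefore take $T=U$ and $C=D$. The marginal cumulative hazard is then $-\log(1-v)$, and $ER_A(t)=ng(t)S(t)$.

### A.1 Proof of Lemma 1

By scaling and equivalence of norms on polynomials, $c\mapsto P_Q$ is bounded on every $L_p(Q)$, uniformly in $Q$. It reproduces polynomials, so $P_Q$ is a best approximation in $L_p(Q)$ up to a constant. Whitney's inequality, summed over cubes (see [8]), shows that $\|c-c_j\|_p$ is at most $K$ times the $r$th $L_p$ modulus of smoothness of $c$ at $2^{-j}$. In particular $c_j\to c$ in $L_2$. Since $2^{jd(1/2-1/p)}\|\theta_j\|_p\asymp\|\Delta_j\|_p$, we also obtain (iii).

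The functional $c\mapsto\theta_\lambda$ has $L_2$ norm at most $K$. It depends only on the polynomial moments of $c$ on the cubes of side $2^{-j-2}$ inside $Q\cap[0,1-2^{-j-2}]^d$. This gives (ii).

The $\psi_\lambda$ of non-border cubes are orthonormal. Let $e_j$ be the part of $\sum b_\lambda\psi_\lambda$ coming from border cubes of level $j$. For $j'>j$, the support of $e_{j'}$ occupies a fraction at most $d2^{j+1-j'}$ of each dyadic cube of side $2^{-j-1}$. On such a cube $e_j$ is polynomial. Hence
$$|\langle e_j,e_{j'}\rangle|\le K2^{-(j'-j)/2}\|e_j\|_2\|e_{j'}\|_2 .$$
Summing over $j,j'$ completes (i). ∎

### A.2 Proof of Lemma 2

We need a deviation bound for the Nelson–Aalen estimator.

**Lemma 3.** *Let $(I_i,V_i,W_i)$, $i\le n$, be i.i.d., with $I_i\in\{0,1\}$. Given $I_i=1$, let $V_i$ and $W_i$ be independent, and let $V_i$ have continuous cumulative hazard $\Lambda$. Use the individuals with $I_i=1$, with $V_i$ censored by $W_i$. Let $R(v)$ be the number at risk at $v$, let $\hat\Lambda$ be the Nelson–Aalen estimator, and put $Z=\hat\Lambda-\Lambda$. For $\nu\ge1$ and $0<y\le2$,*
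$$P\big(|Z(v)|\ge y\text{ for some $v$ with }R(v)\ge\nu\big)\le2e^{-\nu y^2/8}.\tag{6}$$
*For $t'<t$ and $x>0$,*
$$P\Big(R(t)\ge\nu,\ \sup_{t'\le v\le t}|Z(v)-Z(t')|>\sqrt{\tfrac{2x(\Lambda(t)-\Lambda(t'))}{\nu}}+\tfrac{2x}\nu\Big)\le2e^{-x}.\tag{7}$$

*Proof.* The process $Z^*=\int1\{R\ge\nu\}\,dZ$ is a martingale with predictable variation $\int1\{R\ge\nu\}R^{-1}d\Lambda$; see [11]. It equals $Z$ while $R\ge\nu$. Its jumps are reciprocals of distinct integers that are at least $\nu$, so their squares sum to at most $2/\nu$.

For $|b|\le\nu/2$, the stochastic exponential of $bZ^*$ is a nonnegative local martingale. It is at least $\exp(bZ^*-2b^2/\nu)$, because $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. The maximal inequality with $b=\pm\nu y/4$ gives (6).

A martingale started at zero, with jumps bounded by $b$ and predictable variation at most $V$, reaches $y$ with probability at most $\exp\{-y^2/(2V+2by)\}$ [20, Lemma 2.1]. Applying this to $\pm(Z^*-Z^*(t'))$ gives (7). ∎

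To prove Lemma 2, compute all counts from $\mathcal I_0$. By (1), $ER_A(z_{m+3})\asymp\nu^-$ and $ER_A(z_{m+5})\asymp\nu^+$. We may assume that $y$ in the first bound, and $\nu^+$ in the second, exceed a large constant.

Suppose $\hat\nu_m\ge y$. One possibility is $R_A(z_{m+3})\ge y/2$, which has probability at most $e^{-y/2}$ by Chernoff's bound if $K_1$ is large. Otherwise, for some $l\in A$, the smallest $l$th coordinate $v$ among the individuals counted in $\hat\nu_m$ is at most $1-2^{-m_l-3}$. At $v$ the marginal risk set has at least $y/2$ members, and $Z(v)\ge\log2$. Now apply (6).

For the second bound, Chernoff's bound and (6) show that the following hold outside an event of probability $Ke^{-\nu^+/K}$: $R_A(z_{m+5})\ge\nu^+/K$, and $|Z(1-2^{-m_l-5})|<\log2$ for each margin $l\in A$. Every individual counted in $R_A(z_{m+5})$ is then counted in $\hat\nu_m$. ∎

### A.3 Proof of Theorem 1

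Put $h=2^{-j}$ and $y=x+\log N$. By hypothesis, $x\le y\le x\log(eN)\le\mu/K$, with $K$ as large as we need. Let
$$W=\{u\in[0,1]^d:2^{-m_l-3}\le1-u_l\le2^{1-m_l},\ l\in A\}.$$
For the cube $Q=\prod_l[\alpha_l,\alpha_l+h)$ of an index in $\Gamma$, let $I_l=[\alpha_l,\min(\alpha_l+h,1-h/4)]$. Let $I_l^*$ be the closed $h/8$-neighbourhood of $I_l$ in $[0,1]$, and put $Q^*=\prod_lI_l^*$. The sets $Q^*$ lie in $W$ and have bounded overlap.

**Step 1: the weights.** Put $n_t=ng(t)S(t)$ and $\nu=n_{z_{m+3}}$. Then $\nu\asymp2^{-|m|}/\sigma^2\ge\mu$, and $n_t\ge\nu$ on $W$. The event $\mathcal E=\{R_A(z_{m+3})\ge\nu/2\}$ fails with probability at most $e^{-\nu/8}$. On $\mathcal E$, by (1),
$$\hat w_m(t)\le Kn\sigma^2,\qquad g(t)\hat w_m(t)\le Kn_t/\nu\qquad(t\in W).\tag{8}$$

Fix $t\in W$. Conditioning on $\{Y_k>t_k,\ k\in A,\ k<l\}$ preserves the independence of $U$ and $D$. So Lemma 3 applies to each $\hat\Lambda_l(\cdot\mid t)$. The corresponding true cumulative hazards at the points $t_l$ sum to $-\log S(t)$, and each risk set there has at least $R_A(t)$ members. Truncating $\hat S(t)$ does not increase its error, because $S(t)\le B2^{d-|m|}$. Thus (6) and Bernstein's inequality for $R_A(t)$ give
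$$P\big(|g(t)\hat w_m(t)-1|>K\sqrt{v/n_t}\big)\le Ke^{-v},\qquad1\le v\le n_t/K .$$

Let $X(t)=|g(t)\hat w_m(t)-1|1_{\mathcal E}$. Integrate this tail bound, and use (8) beyond its range. For $2\le k\le\nu$ we obtain
$$(EX(t)^k)^{1/k}\le K\sqrt{k/n_t}+K(n_t/k)e^{-n_t/(Kk)}\le K\sqrt{k/\nu}.$$
Take $k=2x$. Since $|W|\le K2^{-|m|}$, Minkowski's inequality bounds the $L_x(P)$ norm of $\int_WX^2$ by $Kx\sigma^2$. By Markov's inequality, with probability at least $1-Ke^{-x}$ we have both (8) and
$$\int_W(g\hat w_m-1)^2\le Kx\sigma^2.\tag{9}$$

**Step 2: the margins.** Fix $Q$ and $l$, and write $I_l^*=[t',t]$. Then $1-t\ge h/8$, and $1-v\asymp1-t$ on $I_l^*$. The cumulative hazard increases by at most $Kh/(1-t)$ on this interval. The expected size of the marginal risk set at $t$ is at least $(1-t)/\sigma^2\ge\mu/8$. By Chernoff's bound, (6) and (7), with probability at least $1-Ke^{-y}$,
$$\sup_{I_l^*}|Z|\le K\sigma\sqrt{\frac y{1-t}}\le1,\qquad \operatorname*{osc}_{I_l^*}Z\le K\,\frac{\sigma\sqrt{yh}+y\sigma^2}{1-t}.$$

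Put $e_l(v)=\hat F_l(v)-v=(1-v)(1-e^{-Z(v)})$. Its oscillation on $I_l^*$ is at most $Kh\sup|Z|+K(1-t)\operatorname{osc}Z$. Because $y\sigma^2\le h^d/K$ and $d\ge2$, it follows that
$$\sup_{I_l^*}|e_l|\le K\sigma\sqrt y\le\frac h{16},\qquad\operatorname*{osc}_{I_l^*}e_l\le K\sigma\sqrt{yh}.\tag{10}$$
By a union bound, (10) holds for all $l$ and all cubes of $\Gamma$ with probability at least $1-Ke^{-x}$. From now on, condition on a value of $\mathcal I_1$ for which (8)–(10) hold. By monotonicity of the $\hat F_l$, the function $\varphi_\lambda\circ\hat F$ vanishes outside $Q^*$.

The conditional mean of (2) is $\int cg\hat w_m\,(\varphi_\lambda\circ\hat F)$. The error of (2) is therefore $\xi_\lambda+\zeta_\lambda+\eta_\lambda$, where $\xi_\lambda$ is conditionally centred and
$$\zeta_\lambda=\int c\,(g\hat w_m-1)\,(\varphi_\lambda\circ\hat F),\qquad \eta_\lambda=\int c\,(\varphi_\lambda\circ\hat F-\varphi_\lambda).$$
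Cauchy–Schwarz, bounded overlap and (9) give
$$\sum_{\lambda\in\Gamma}\zeta_\lambda^2\le Kx\sigma^2.\tag{11}$$

To bound $\eta_\lambda$, take an interval in $I_l$ with endpoints $v_1\le v_2$. Let $e^-$ and $e^+$ be the infimum and supremum of $e_l$ on $I_l^*$. The preimage of the interval under $\hat F_l$ contains $(v_1-e^-,v_2-e^+)$ and is contained in $[v_1-e^+,v_2-e^-]$. When $0\in I_l^*$ we use here that $e_l(0)=0$.

Consequently, for a rectangle $\Pi\subset\prod_lI_l$, the rectangle $\Pi'=\hat F^{-1}(\Pi)\subset Q^*$ satisfies
$$|\Pi'\triangle\Pi|\le Kh^{d-1}\sigma\sqrt y,\qquad\big||\Pi'|-|\Pi|\big|\le Kh^{d-1}\sigma\sqrt{yh}.$$
Subtracting from $c$ one of its values on $Q^*$, we get
$$\Big|\int_{\Pi'}c-\int_\Pi c\Big|\le Kh^{d-1}\sigma\sqrt y\,\omega_j .$$
The function $\varphi_\lambda$ is a signed mixture of indicators of such rectangles, with total mass at most $Kh^{-d/2}$. To see this, expand each polynomial piece in monomials about its lower corner, and write each monotone factor as a mixture of indicators of intervals. Since $d\ge2$,
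$$\eta_\lambda^2\le K\sigma^2y\,\omega_j^2.\tag{12}$$

**Step 3: the sampling error.** By (9),
$$\int_{Q^*}g\hat w_m\le Kh^d+Kh^{d/2}\sigma\sqrt x\le Kh^d .$$
Together with (8), this shows that for $b\in\mathbb R^\Gamma$, the quantity $\langle b,\xi\rangle$ is a centred average of $n$ independent variables. These have second moment at most $Kn\sigma^2\|b\|_2^2$ and are bounded by $Kn\sigma^2h^{-d/2}\|b\|_\infty$. By Bernstein's inequality, with probability at least $1-2e^{-v}$,
$$|\langle b,\xi\rangle|\le K\sigma\big(\|b\|_2\sqrt v+\|b\|_\infty v/\sqrt\mu\big).$$

For each support of size $k$, apply this with $v_k=4\ell_N(k)+x$. If $k\le x$, let $b$ range over a $1/2$-net of the unit sphere with at most $5^k$ points. If $k>x$, let $b$ range over the sign vectors. Since $\binom Nk5^k\le e^{3\ell_N(k)}$, the total failure probability is at most $Ke^{-x}$.

For $k\le x$ we have $v_k\le\mu$. Hence
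$$\sum_{\lambda\in J}\xi_\lambda^2\le K\sigma^2(\ell_N(|J|)+x)\tag{13}$$
when $|J|\le x$. For $k>x$ we have $v_k\le5\ell_N(k)$ and $\log(eN)\le\mu$, so the $k$th largest $\xi_\lambda^2$ is at most $K\sigma^2\log(eN/k)$. As $\sum_{i\le k}\log(eN/i)\le2\ell_N(k)$, inequality (13) extends to all $J$. Combining (11)–(13) proves (4). ∎

### A.4 Proof of Theorem 2

Constants may now also depend on $s,p,q,M,\beta,\kappa$.

#### The lower bound

**Lemma 4.** *Let $0<s<r$. Let $\theta$ be a finitely supported array with $\|\theta\|_{s,p,q}\le1$ and $\sum_j2^{jd/2}\|\theta_j\|_\infty\le K_0$. Then $\mathcal R_n$ is at least $1/K$ times the triple sum in (5), where $K$ may depend on $K_0$.*

*Proof.* Let $P_c$ be the law of one observation. Let $c\ge1/2$ and $c+f$ be copula densities. Suppose $f$ vanishes outside $\{u_l>1-2^{-m_l},\ l\in A\}$ and integrates to zero in each coordinate separately. We claim that
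$$\chi^2(P_{c+f},P_c)\le2g(z_m)\|f\|_2^2.\tag{14}$$
Reveal $C$ to the statistician, which can only increase the divergence. If $D_l\le1-2^{-m_l}$ for some $l\in A$, the observation does not distinguish values of $U_l$ above $1-2^{-m_l}$. Its conditional law is then the same under $c$ and $c+f$. The opposite event has probability $g(z_m)$, and on it the conditional divergence is at most $\int f^2/c$. This proves (14).

Take a compactly supported orthonormal mother wavelet of regularity greater than $r$. Consider the normalized dyadic dilates and translates of its $d$-fold tensor product. They are orthonormal and integrate to zero in each coordinate. A combination with coefficients $b$ has Besov norm at most $K\|b\|_{s,p,q}$ [16]. For a sufficiently large fixed $j_0$, at least $6N_{jm}$ of them at level $j+j_0$ are supported in
$$\{u\in(0,1)^d:2^{-m_l-1}<1-u_l<2^{-m_l},\ l\in A\}.$$
These sets are disjoint for different $m$.

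To each $(j,m,i)$ allot its own block of $n_i=\lceil2\sqrt{N_{jm}/i}\,\rceil$ of these wavelets. This is possible because $\sum_in_i\le6N_{jm}$. Independently in each block, choose one wavelet and one sign uniformly at random, and use the amplitude
$$t_{jmi}=\epsilon\min\big\{|\theta_{jmi}|,\ \sigma_m\sqrt{\log(eN_{jm}/i)}\big\}.$$
Let $c$ be $1$ plus the resulting sum. For a small constant $\epsilon$, every such $c$ lies between $1/2$ and $3/2$ and belongs to $\mathcal F^s_{pq}$. The same holds if a block is omitted.

Condition on all blocks but one. There remain $2n_i\ge4$ hypotheses, at mutual distance at least $\sqrt2\,t_{jmi}$. By (14), each sample law has Kullback–Leibler divergence at most
$$6ng(z_m)t_{jmi}^2\le12\epsilon^2\log(2n_i)$$
from the law with that block omitted. If $12\epsilon^2\le1/4$, Fano's inequality gives an average testing error of at least $1/4$. So the Bayes squared error of any estimator, projected on the span of the block, is at least $t_{jmi}^2/8$. These spans are orthogonal, and summing proves the lemma. ∎

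If $s>d/p$, the second condition of Lemma 4 follows from the first, because $2^{jd/2}\|\theta_j\|_\infty\le2^{-j(s-d/p)}$. This proves (i).

#### The upper bound

Fix $c\in\mathcal F^s_{pq}$ and put $\rho_j=2^{-js'}$. Since $s>d/p$, Lemma 1 and the embedding of $B^s_{pq}$ in a Hölder space give, at level $j$ and for some $\alpha>0$,
$$\theta_\lambda^2\le K\rho_j^2\le K2^{-jd}(j+1)^{-3},\qquad\omega_j\le K2^{-\alpha j}.\tag{15}$$
Fix $\Gamma=\Gamma_{jm}$, with $N,\sigma,\mu$ as in Theorem 1, and put $\sigma_+=\sigma_{m+5}\ge\sigma$. Let $\theta_{(1)}^2\ge\theta_{(2)}^2\ge\cdots$ be the ordered squared coefficients in $\Gamma$. Define
$$\mathcal L_{jm}=\sum_{\lambda\in\Gamma}\big(\hat\theta_\lambda1\{\lambda\in\hat J_{jm}\}-\theta_\lambda\big)^2,$$
$$\mathcal O_{jm}=\sum_{i\le N}\min\{\theta_{(i)}^2,\sigma_+^2\log(eN/i)\},\qquad\varepsilon_{jm}=N_{jm}^{-1}\min(\sigma_+^2,\rho_j^2).$$
We shall prove that
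$$E\mathcal L_{jm}\le K(a_j\mathcal O_{jm}+\varepsilon_{jm}),\tag{16}$$
where $a_j=1$ in case (ii) and $a_j=j+1$ in case (iii).

**Step 1: an exceptional event.** Put $\mu^*=\max\{K_1\mu,(j+1)^3\}$ and $\mathcal B_1=\{\hat\nu_m\ge N_{jm}\mu^*\}$. If $\Gamma$ is active and $\mathcal B_1$ does not occur, then
$$\mu^*=K_1\mu,\qquad\sigma^2\le K_1\hat\sigma_m^2\le K_1.\tag{17}$$
Let $x_0=\mu/(K\log(eN))$ be the upper limit in Theorem 1. If $\mu^*=K_1\mu$, let $\mathcal B_2$ be the event that (4) fails at $x_0$, understood as the whole space if $x_0<1$. Otherwise let $\mathcal B_2$ be empty. Put $\mathcal B=\mathcal B_1\cup\mathcal B_2$.

We have $\mu^*/(j+1)\ge\max\{(j+1)^2,(\mu^*)^{2/3}\}$. By Lemma 2 and Theorem 1, for every fixed $L$,
$$P(\mathcal B)\le Ke^{-\mu^*/(K(j+1))}\le K_L2^{-Lj}/\mu^*\le K_L2^{-(L-d)j}\min(1,\sigma^2).$$
By (3), $\mathcal L_{jm}\le K$ always. Taking $L=2d+2s'$ gives $E\mathcal L_{jm}1_{\mathcal B}\le K\varepsilon_{jm}$.

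**Step 2: selection.** Let $\mathcal G$ be the event that $\Gamma$ is active and $\mathcal B$ does not occur. On $\mathcal G$, let $X_*$ be the least $x\ge1$ for which (4) holds for all $J$. Then $P(\mathcal G,X_*>x)\le Ke^{-x}$ for every real $x$.

Write $e=\hat\theta-\theta$, and let a subscript $J$ denote restriction to $J$. Recall that $\ell_N(k)\ge\max(k,\log N)$. If $\kappa$ exceeds a constant depending only on $d,r,B,a$, then (4) and (17) imply that on $\mathcal G$
$$\|e_J\|_2^2\le\tfrac14\operatorname{pen}(|J|)+\Xi\qquad\text{for all }J\subset\Gamma,\tag{18}$$
where
$$\Xi=K\sigma^2\big(X_*-\log N-\log_+(2^{2j\beta}\sigma^2/K_1)\big)_++K\sigma^2N\big(\omega_j^2(X_*+\log N)-1\big)_+ .$$
If $\mathcal G$ is nonempty, then $\sigma^2\le K_1$. Using (15) and $\beta\ge s'$, we obtain
$$E\,\Xi1_{\mathcal G}\le KN^{-1}\min(\sigma^2,2^{-2j\beta})+K\sigma^2N^2e^{-\omega_j^{-2}}\le K\varepsilon_{jm}.$$

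Let $\hat J=\hat J_{jm}$ and $J\subset\Gamma$. The definition of $\hat J$ gives
$$\|\hat\theta_{J\setminus\hat J}\|_2^2+\operatorname{pen}(|\hat J|)\le\|\hat\theta_{\hat J\setminus J}\|_2^2+\operatorname{pen}(|J|)\le2\|\theta_{\Gamma\setminus J}\|_2^2+2\|e_{\hat J}\|_2^2+\operatorname{pen}(|J|).$$
Moreover,
$$\mathcal L_{jm}\le\|e_{\hat J}\|_2^2+\|\theta_{\Gamma\setminus J}\|_2^2+2\|\hat\theta_{J\setminus\hat J}\|_2^2+2\|e_J\|_2^2 .$$
Inserting (18) into both inequalities yields, on $\mathcal G$,
$$\mathcal L_{jm}\le5\min_J\big\{\|\theta_{\Gamma\setminus J}\|_2^2+\operatorname{pen}(|J|)\big\}+7\Xi.\tag{19}$$

**Step 3: the main term.** Let $V$ be the minimum in (19) if $\Gamma$ is active, and let $V=\|\theta_\Gamma\|_2^2=\mathcal L_{jm}$ otherwise. In both cases $V\le\|\theta_\Gamma\|_2^2$. To obtain (16), it remains to show that $EV\le Ka_j\mathcal O_{jm}$. There are three cases.

* The event $\hat\sigma_m^2>K_1\sigma_+^2$ has probability at most $\min(1,K2^{|m|}\sigma_+^2)$ by Lemma 2. Since $\theta_\lambda^2\le K2^{-|m|}$, its contribution to $EV$ is at most $K\sum_\lambda\min(\theta_\lambda^2,\sigma_+^2)\le K\mathcal O_{jm}$.

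* If $\hat\sigma_m^2\le K_1\sigma_+^2$ and $\Gamma$ is inactive, then $K_1\sigma_+^2\ge2^{-jd}(j+1)^{-3}$. By (15), $\theta_\lambda^2\le K\sigma_+^2$, and so $V\le K\mathcal O_{jm}$.

* Suppose $\hat\sigma_m^2\le K_1\sigma_+^2$ and $\Gamma$ is active. Let $k$ be the last index with $\theta_{(k)}^2>\sigma_+^2\log(eN/k)$, or $0$ if there is none. Let $J$ index the $k$ largest coefficients. With $\ell_N(0)=0$ we have $\|\theta_{\Gamma\setminus J}\|_2^2+\sigma_+^2\ell_N(k)\le\mathcal O_{jm}$. If $k\ge1$, then $\hat\sigma_m^2\le K\rho_j^2$, and so
$$\log_+(2^{2j\beta}\hat\sigma_m^2)\le K+2(\beta-s')j\le Ka_j\ell_N(k).$$
When $|A|<d$, the last inequality uses $N\ge2^j$. Hence $V\le Ka_j\mathcal O_{jm}$.

This proves (16).

**Step 4: summation.** Write $\Psi=\Psi_n(g)$. A single entry at level zero shows that $\Psi\ge1/n$.

Choose a constant $j_1\ge5$ with $|\Gamma_{jm}|\le N_{j+j_1,m+5}$. Place the ordered coefficients of $\Gamma_{jm}$ in the group $(j+j_1,m+5)$ of (5). By Lemma 1 the resulting array has norm at most $K$. Thus $\sum_{j,m}\mathcal O_{jm}\le K\Psi$.

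Next, $\sum_m\mathcal O_{jm}\le\|\theta_j\|_2^2\le K2^{-2j\min(s,s')}$. The levels $j>K\log(en)$ therefore contribute at most $K/n$ to $\sum(j+1)\mathcal O_{jm}$, and that sum is at most $K\Psi\log(en)$.

Finally, let $\bar\sigma_j=\sigma_{(j,\dots,j)}$. Since $\sum_mN_{jm}^{-1}\le2^d$,
$$\sum_{j,m}\varepsilon_{jm}\le K\sum_j\min(\bar\sigma_j^2,\rho_j^2).$$
The terms with $\rho_j^2\le\Psi$ sum to at most $K\Psi$. For any other $j$ and any integer $t\ge0$, put $2^{td}$ entries equal to $\rho_j2^{-t(s+d/2)}$ in the group $(j+t,(j,\dots,j))$ of (5). This array has norm one, so
$$\Psi\ge\min\{2^{td}\bar\sigma_j^2,\ 2^{-2ts}\rho_j^2\}.$$
Take the largest $t$ with $2^{-2ts}\rho_j^2>\Psi$. It gives $\bar\sigma_j^2\le K\Psi(\Psi/\rho_j^2)^{d/(2s)}$, and these terms also sum to at most $K\Psi$.

By Lemma 1(i), $\operatorname{MISE}(\hat c_\beta,c)\le K\sum_{j,m}E\mathcal L_{jm}$. Parts (ii) and (iii) follow. ∎

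### A.5 Proof of Theorem 3

We begin with two computations. For $b>0$, monotonicity of $g$ on the boxes between $z_m$ and $z_{m+1}$ gives
$$\sum_m2^{-|m|}g(z_m)^{-b}\asymp\int g^{-b}.\tag{20}$$

For $\sigma,\bar L\in(0,\infty)$, define the real number $j_*=j_*(m,\sigma,\bar L)$ by $N_{j_*m}^{1/p}\sigma=\bar L2^{-j_*s'}$. Since $1-2(1-\vartheta)/p=\vartheta s'/s$,
$$H_m(\sigma,\bar L):=N_{j_*m}\sigma^2=\big(2^{-|m|s'/s}\sigma^2\big)^{\vartheta}\,\bar L^{2(1-\vartheta)}.\tag{21}$$
Suppose a vector $(\theta_i)$ has at most $KN_{jm}$ entries and $\ell_p$ norm at most $L2^{-js'}$. For $y\ge1$,
$$\sum_i\min(\theta_i^2,\sigma^2y^2)\le KH_m(\sigma,\bar L)\times\begin{cases}y^22^{d(j-j_*)}&\text{always},\\(L/\bar L)^22^{-2s(j-j_*)}&\text{if }p\ge2,\\(L/\bar L)^py^{2-p}2^{-s'p(j-j_*)}&\text{if }p<2.\end{cases}\tag{22}$$
These bounds follow, respectively, from counting terms, from Hölder's inequality, and from $\min(\theta^2,t^2)\le|\theta|^pt^{2-p}$.

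**Lower bounds.** If some $g(z_m)$ vanishes, Lemma 4 with one fixed entry shows that $\mathcal R_n$ stays bounded away from zero. Otherwise, take a finite set $\mathcal M$ of types and positive numbers $L_m$ with $\|(L_m)\|_p\le1$. For $m\in\mathcal M$, fill the group $(\lfloor j_*(m,\sigma_m,L_m)\rfloor,m)$ with entries equal to $\sigma_m$.

As $n\to\infty$, these levels $j$ tend to infinity and $2^{jd/2}\sigma_m\to0$. The array has norm at most one if $q=p$, and for every $q$ if $\mathcal M$ is a singleton. Lemma 4 and (21) give
$$\liminf_nn^\vartheta\mathcal R_n\ge K^{-1}\sum_{m\in\mathcal M}\big(2^{-|m|s'/s}/g(z_m)\big)^\vartheta L_m^{2(1-\vartheta)}.$$
A singleton proves the first assertion of the theorem. For $q=p$, choose $L_m^p$ proportional to $2^{-|m|}g(z_m)^{-s/s'}$, or $L_m=1$ if $p=\infty$. The sum becomes
$$\Big(\sum_{m\in\mathcal M}2^{-|m|}g(z_m)^{-s/s'}\Big)^{\vartheta s'/s}.$$
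Letting $\mathcal M$ increase and using (20) proves necessity in (i).

**Upper bounds.** Apply Theorem 1 with $N=1$ and $\omega_j\le B+1$. It gives
$$P\big((\hat\theta_\lambda-\theta_\lambda)^2>K\sigma_{m+3}^2x\big)\le Ke^{-x}\qquad(1\le x\le\mu/K).$$
For larger $x$ the event is empty by (3), after enlarging $K$. Put $\tau_m^2=\min(\sigma_{m+3}^2,2^{-|m|})$. Using (3) once more, we have for every $k\ge1$
$$E|\hat\theta_\lambda-\theta_\lambda|^k\le K_k\tau_m^k\qquad(\lambda\in\Gamma_{jm}).\tag{23}$$
Lemma 2 and $\hat\nu_m\ge1$ show that all moments of $\tau_m/\hat\sigma_m$ and of $\hat\sigma_m/\sigma_{m+5}$ are bounded, uniformly in $m$ and $n$.

For (iii), keep all coefficients up to level $J$. By (20) and (23), the risk is at most $K(2^{Jd}n^{-1}\int g^{-1}+2^{-2Js^*})$. Choose $2^{J(2s^*+d)}\asymp n$.

For (i) with $p<\infty$, put $\bar L_m^p=2^{-|m|}(n\hat\sigma_m^2)^{s/s'}$. For (i) with $p=\infty$, and for (ii), put $\bar L_m=1$. Let $\hat j_m=j_*(m,\hat\sigma_m,\bar L_m)$ and $\hat H_m=H_m(\hat\sigma_m,\bar L_m)$. For $\lambda\in\Gamma_{jm}$, keep $\hat\theta_\lambda$ if and only if
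$$|\hat\theta_\lambda|>t_{jm}:=\hat\sigma_m2^{s'(j-\hat j_m)_+/2}.$$
Only finitely many coefficients are kept. Indeed, $\hat\Lambda_l\le1+\log n$, so (2) vanishes for all but finitely many $m$. For each $m$, the threshold eventually exceeds the bound (3).

With $e_\lambda=\hat\theta_\lambda-\theta_\lambda$, the squared error of a thresholded coefficient is at most
$$K\min(\theta_\lambda^2,t_{jm}^2)+Ke_\lambda^21\{|e_\lambda|>t_{jm}/2\}.$$
The thresholds depend only on $\mathcal I_0$, which is independent of $e_\lambda$. By (23), the second term has conditional mean at most $K\tau_m^kt_{jm}^{2-k}$. Fix $k$ with $s'(k-2)\ge4d$.

Let $L_m=\sup_j2^{js'}\|\theta_{\Gamma_{jm}}\|_p$. Use the first line of (22) for $j\le\hat j_m$, and the appropriate other line for $j>\hat j_m$. The sums over $j$ are geometric, since $(2-p)/2<p$. Given $\mathcal I_0$, the total risk of the coefficients of type $m$ is therefore at most
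$$K\hat H_m\big\{1+(L_m/\bar L_m)^{\min(p,2)}+(\tau_m/\hat\sigma_m)^k\big\}.\tag{24}$$

If $q=p<\infty$, then $\hat H_m=n^{-\vartheta}\bar L_m^p$ and $\sum_mL_m^p\le K$. By Cauchy–Schwarz and the moment bounds above, the expectation of (24) is at most
$$Kn^{-\vartheta}\big\{2^{-|m|}g(z_{m+5})^{-s/s'}+L_m^p\big\}.$$
The terms in braces are summable by (20).

In the cases with $\bar L_m=1$, we use $L_m\le K$. The expectation of (24) is then at most
$$Kn^{-\vartheta}\big(2^{-|m|s'/s}/g(z_{m+5})\big)^\vartheta .$$
For $p=\infty$ we have $s/s'=\vartheta$, so (20) again gives summability. Under the hypothesis of (ii), (20) gives $1/g(z_m)=O(2^{|m|/b})$, and the sum converges because $1/b<s'/s$. Lemma 1(i) completes the proof. ∎

### A.6 Proofs for Section 4

*Proof of Corollary 1.* By Theorem 2 it suffices to evaluate (5), with $\sigma_m^2\asymp2^{m\gamma}/n$. We have
$$\sum_{i\le N}\min\{\theta_i^2,\sigma^2\log(eN/i)\}\le\sum_{i\le N}\min(\theta_i^2,\sigma^2y^2)+N\sigma^2e^{1-y^2}.$$
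Let $j_m=j_*(m,\sigma_m,1)$, and take $y^2=1+b(j-j_m)_+$ with $b$ a large constant. The last term is then absorbed in the bounds (22), which we use with $L=\bar L=1$. Thus type $m$ contributes at most $KH_m$, where
$$H_m=H_m(\sigma_m,1)\asymp n^{-\vartheta}2^{m\vartheta(\gamma-\gamma_1)}.$$
This gives the upper bound for $\gamma<\gamma_1$.

Let $\gamma>\gamma_1$, and choose an integer $m_0$ with $2^{m_0(2s+d+\gamma-2/p)}\asymp n$. Then $j_{m_0}=m_0+O(1)$. The types $m\le m_0$ contribute at most $KH_{m_0}\asymp2^{-m_0(2s+1-2/p)}$, which is the second rate.

For $m>m_0$, sum (22) over $j\ge m$. If $p\ge2$, this gives $K2^{-m(2s+1-2/p)}$, and the total is $O(H_{m_0})$. If $p<2$, we also use $\|\theta_j\|_2\le2^{-js'}$ and obtain
$$K\min\Big\{2^{-2ms'},\ 2^{-ms'p}\big(2^{m\gamma}(1+m-m_0)/n\big)^{1-p/2}\Big\}.$$
For $\gamma<\gamma_2$ the second entry sums to $O(H_{m_0})$. For $\gamma>\gamma_2$ it grows geometrically, starting from order $H_{m_0}$. In that case choose $m_1$ with $2^{m_1(2s'+\gamma)}\asymp n/\log n$, so that $m_1>m_0$ for large $n$. Use the second entry up to $m_1$ and the first afterwards. The total is $O(2^{-2m_1s'})$, which is the third rate.

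For the three lower bounds, use arrays of norm one with, respectively:

* equal entries in the group $(\lfloor j_m\rfloor,m)$ with $m=0$;
* equal entries in the group $(m_0,m_0)$;
* only the first entry in the group $(m_1,m_1)$, for which $\log N_{m_1m_1}\asymp\log n$.

Each array occupies one level, so it is admissible for every $q$. ∎

*Proof of Proposition 1.* Here $g(z_m)\asymp2^{-\gamma\min_lm_l}$. Since $\gamma>d$, we have $\sum_mN_{jm}\sigma_m^2\le K2^{j\gamma}/n$. Level $j$ therefore contributes at most $K\min(2^{j\gamma}/n,2^{-2js})$ to (5). One entry of type $(j,\dots,j)$ attains this order. Theorem 2 now gives the minimax rate.

Choose $j$ with $2^{j(2s_1+\gamma)}\asymp n/\log n$, and put $t=\epsilon2^{-js_1}$. Let $c^{(1)}=1+tf$, where $f$ is one of the wavelets used in Lemma 4 for the group $(j,(j,\dots,j))$. For small $\epsilon$ we have $c^{(1)}\in\mathcal F^{s_1}_{22}$. Let $P_0$ and $P_1$ be the sample laws under $1$ and $c^{(1)}$. By (14),
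$$E_0(dP_1/dP_0)^2\le n^{K\epsilon^2}.$$

Let $\hat c$ have the minimax rate on $\mathcal F^{s_2}_{22}$, and put $\Omega=\{\|\hat c-1\|_2>t/2\}$. Markov's inequality gives $P_0(\Omega)=O(n^{-b})$ for some $b>0$ that does not depend on $\epsilon$. If $K\epsilon^2<b$, Cauchy–Schwarz gives $P_1(\Omega)\to0$. Outside $\Omega$ we have $\|\hat c-c^{(1)}\|_2\ge t/2$. The risk at $c^{(1)}$ is therefore at least $t^2/8$ for large $n$. ∎
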